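# MULTIPLIERS FOR SUBANALYTIC LINEAR CONTROL PROBLEMS WITH ONE CONVEX PHASE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

We study the multiplier in the necessary and sufficient condition which Tagawa [14, Theorem 4.1] obtained for the following problem (CP): minimize $\mathcal J(x)=\int_0^1 f(x(t),t)\,dt$ over the trajectories of

$$\dot x=A(t)x+b(u,t),\qquad u(t)\in U,$$

which satisfy $x(0)\in B_0$, $x(1)\in B_1$ and $g(x(t),t)\le 0$. Here $f$ and the scalar function $g$ are convex in $x$, and a Slater condition is imposed. The multiplier of the phase constraint is a function $v$ of bounded variation, or equivalently a measure $\mu=dv\ge0$. We ask how far this class of measures can be narrowed when $U$ is compact and the data are subanalytic, for instance polynomial. The answer has two parts.

First, for such data and under the Slater condition, the multiplier can always be taken in the form

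$$\mu=\rho(t)\,dt+\sum_k a_k\delta_{\tau_k},\qquad \int_0^1\rho\,dt<\infty,\qquad \sum_k a_k<\infty. \tag{1.1}$$

Thus a singular continuous part is never needed. We assume nothing about the order of the constraint or the contact set, and no strict convexity.

Second, neither finiteness condition in (1.1) can be replaced by a stronger condition of Orlicz type, even for polynomial data with real coefficients and 15 state variables. For any $\Phi\ge 0$ with $\Phi(r)/r\to\infty$ as $r\to\infty$, we construct such a problem whose only multiplier is $\rho\,dt$ with $\int\Phi(\rho)\,dt=\infty$. For any continuous $\chi\ge 0$ with $\chi(0)=0$ and $\chi(r)/r\to\infty$ as $r\to0$, we construct one whose only multiplier is purely atomic with $\sum\chi(a_k)=\infty$. In particular, polynomial data give no power-type gain in either term.

A density together with jumps is the form used in applications, whereas the general theory supplies only a measure; see [5]. Hager [4] proved that $v$ is Lipschitz continuous for first order constraints, under strong convexity and an independence condition. Bonnans and Hermant [2] treat higher orders under conditions of the same kind. Pullan [9] obtained piecewise analytic dual solutions for separated continuous linear programs, while Robbins [10] showed that a third order constraint can have infinitely many touch points. Without phase constraints, regularity of the control is known on an open dense set for analytic systems [13], and off a countable set for generic single-input time-optimal problems [1]. We know of no earlier theorem giving (1.1) for all subanalytic problems (CP) with a Slater point, and of no earlier examples showing that its summability conditions are sharp.

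Section 2 collects the definitions and preliminary facts. In Section 3 we prove (1.1), by showing that no extreme point of the set of multipliers has a singular continuous part. Section 4 contains the examples.

## § 2. Preliminaries.

Throughout, $x\in R^n$, the set $U$ is compact, and $A$ and $b$ are continuous. The functions $f$, $g$ and $g_x$ are of class $C^1$ in $(x,t)$, and $f$, $g$ are convex in $x$. The sets $B_0$, $B_1$ are closed and convex, with non-empty interior. We put $V(t)=\operatorname{co}b(U,t)$, and write $\mu^c$ for the singular continuous part of a measure $\mu$. "Analytic" means real analytic, and submanifolds are embedded.

**DEFINITION 2.1.** The problem (CP) is called *subanalytic* if $U$ and the graphs of $A,b,f,g$ are subanalytic sets. Nothing further is required of $B_0$ and $B_1$.

**DEFINITION 2.2.** An *extremal* on an interval $J$ is a triple $(x,p,\mu)$, where $x$ is locally Lipschitz, $p$ is right continuous and locally of bounded variation, and $\mu\ge0$ is a locally finite measure, such that

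$$g(x(t),t)\le0\ \text{ on } J,\qquad g(x(t),t)=0\quad \mu\text{-a.e.}, \tag{2.1}$$

$$dp=-\bigl(A^{T}p+f_x(x,t)\bigr)\,dt-g_x(x,t)\,d\mu, \tag{2.2}$$

$$w:=\dot x-Ax\in V(t),\qquad p\cdot w=\min_{w'\in V(t)}p\cdot w'\quad\text{a.e.} \tag{2.3}$$

**DEFINITION 2.3.** Let $\bar x$ be a feasible trajectory of (CP). A *multiplier* of $\bar x$ is a triple $(\alpha,\beta,\mu)$ with the following properties. The vectors $\alpha$ and $\beta$ are outward normals, possibly zero, to $B_0$ at $\bar x(0)$ and to $B_1$ at $\bar x(1)$. Moreover, $(\bar x,p,\mu)$ is an extremal on $[0,1]$ for some $p$ with $p(0-)=-\alpha$ and $p(1)=\beta$.

**ASSUMPTION (A):** Some trajectory $x^0$ satisfies $x^0(0)\in\operatorname{int}B_0$, $x^0(1)\in\operatorname{int}B_1$ and $g(x^0(t),t)<0$ on $[0,1]$.

Written in terms of measures, Tagawa's theorem states that *under (A), a feasible trajectory is optimal if and only if it has a multiplier*. His adjoint variable corresponds to $\psi=p+vg_x$, where $dv=\mu$.

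We shall use the following property of a differentiable convex function $k$:

$$k(\tilde x)=k(x)+k_x(x)\cdot(\tilde x-x)\quad\text{implies}\quad k_x(\tilde x)=k_x(x). \tag{2.4}$$

It holds because $\tilde x$ then minimizes $y\mapsto k(y)-k_x(x)\cdot y$.

**LEMMA 2.1.** *Under (A), the multipliers of an optimal trajectory form a non-empty, convex, weak\* compact set, which is the same for all optimal trajectories.*

PROOF. The set is non-empty by Tagawa's theorem, and it is clearly convex. Let $x$ be any trajectory and put $\Delta=x-\bar x$. Convexity and integration by parts in (2.2) give

$$\mathcal J(x)-\mathcal J(\bar x)+\int g(x,t)\,d\mu+\alpha\cdot\Delta(0)+\beta\cdot\Delta(1)\ \ge\ \int_0^1p\cdot(w-\bar w)\,dt\ \ge\ 0. \tag{2.5}$$

For $x=x^0$, the last three terms on the left add up to at most $-c(\|\mu\|+|\alpha|+|\beta|)$, where $c>0$ depends only on $x^0$. Hence the set is bounded. Along a weak\* convergent sequence of multipliers, the variation of constants formula shows that $p(t)$ converges at $t=1$ and at almost every $t$. All the conditions therefore pass to the limit.

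If $x$ is also optimal, equality holds throughout (2.5), and each of those three terms vanishes. By (2.4), $(\alpha,\beta,\mu)$ is then a multiplier of $x$. Q. E. D.

The monotonicity in the next lemma is classical; compare Rockafellar [11].

**LEMMA 2.2.** *Let $(x,p,\mu)$ and $(\tilde x,\tilde p,\tilde\mu)$ be extremals on an open interval $J$. Then*

$$G=-(p-\tilde p)\cdot(x-\tilde x)$$

*is nondecreasing. If $G$ is constant, then $(\tilde x,p,\mu)$ and $(x,\tilde p,\tilde\mu)$ are also extremals on $J$.*

PROOF. Let a tilde on $f_x$ or $g_x$ denote evaluation at $\tilde x$. Then

$$dG=\bigl[(f_x-\tilde f_x)\cdot(x-\tilde x)+p\cdot(\tilde w-w)+\tilde p\cdot(w-\tilde w)\bigr]dt+g_x\cdot(x-\tilde x)\,d\mu+\tilde g_x\cdot(\tilde x-x)\,d\tilde\mu .$$

The first three terms are nonnegative by convexity and (2.3). The fourth is nonnegative because $g_x\cdot(x-\tilde x)\ge-g(\tilde x,t)\ge0$ holds $\mu$-a.e., and the fifth is symmetric to it.

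If $G$ is constant, all five terms vanish. Using (2.4), we get $f_x=\tilde f_x$ and $p\cdot\tilde w=p\cdot w$ a.e., and also $g(\tilde x,t)=0$ and $g_x=\tilde g_x$ $\mu$-a.e. Thus $(\tilde x,p,\mu)$ satisfies (2.1)–(2.3). The other assertion follows by symmetry. Q. E. D.

We need three standard facts on bounded subanalytic sets and maps. For the first two see [3]. The third is the Puiseux theorem with parameters [8].

**(S1)** Bounded sets and maps defined from bounded subanalytic ones by first order formulas are subanalytic. This covers closures, infima, derivatives and conditions of tangency. A bounded subanalytic family of non-empty sets has a subanalytic selection.

**(S2)** A bounded subanalytic set has a finite partition into connected analytic submanifolds, on each of which finitely many given subanalytic maps are analytic. Consequently, a subanalytic subset of a manifold with empty interior is a countable union of submanifolds of smaller dimension. This applies to a proper analytic subset of a connected manifold.

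**(S3)** Let $O$ be an open box and $h$ a bounded subanalytic map on $O\times(0,1)$. There are an open box $O'\subset O$, an integer $N\ge1$ and $\sigma_0>0$ such that $h(y,\sigma^N)$ extends analytically from $O'\times(0,\sigma_0)$ to $O'\times(-\sigma_0,\sigma_0)$.

## § 3. Multipliers of subanalytic problems.

In this section we show that a multiplier with $\mu^c\ne0$ is the midpoint of two other multipliers. The trajectory $\bar x$ need not be piecewise analytic, so we first exchange it locally for an analytic one, and then perturb $\mu$. The selection of analytic vector fields on strata follows the method of Sussmann [13].

**DEFINITION 3.1.** Let $\zeta$ be a locally Lipschitz vector function on an open interval. Let $v$ be nondecreasing and right continuous, with $\mu=dv$ and $\mu^c\neq0$. Put $z(t)=(t,\zeta(t),v(t))$. A connected analytic submanifold $S$ is called a *carrier* of $z$ if the set $E_S=\{t\mid z(t)\in S\}$ has positive $\mu^c$-measure. A carrier of least dimension is called *minimal*.

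Minimal carriers exist, since the whole space is a carrier. Every countable cover of a minimal carrier by connected open subsets contains a minimal carrier.

**LEMMA 3.1.** *Let $S$ be a minimal carrier.*

(a) *If $Z$ is a countable union of analytic submanifolds of dimension less than $\dim S$, then $z(t)\notin Z$ for $\mu^c$-almost all $t$.*

(b) *The vector field $\partial_v$ is everywhere tangent to $S$.*

(c) *For $\mu^c$-almost all $t\in E_S$, the function $v$ is continuous at $t$, and $(1,e,0)\in T_{z(t)}S$ for some limit $e$ of difference quotients of $\zeta$ at $t$.*

PROOF. Assertion (a) follows from minimality.

By de la Vallée Poussin's theorem [12, Chapter IV, §9], $v$ is continuous and $v'(t)=+\infty$ at $\mu^c$-almost every $t$. Only countably many points of $E_S$ are isolated in $E_S$. Take a non-isolated $t\in E_S$ with the two properties above, and take $t_k\in E_S\setminus\{t\}$ tending to $t$. Then $z(t_k)\to z(t)$ and

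$$\frac{z(t_k)-z(t)}{v(t_k)-v(t)}\longrightarrow(0,0,1).$$

So $\partial_v$ is tangent to $S$ at $z(t)$. The points of tangency form an analytic subset of $S$, which by (a) cannot be proper. This proves (b).

By (b), $S$ is locally invariant under translations in $v$. Hence $(t_k,\zeta(t_k),v(t))\in S$ for large $k$. Subtracting $z(t)$, dividing by $t_k-t$ and passing to a subsequence, we obtain (c). Q. E. D.

The next lemma is the main step. Its proof uses the Thue–Morse words, which also give semigroup laws in nilpotent groups (Mal'cev; Neumann and Taylor [7]).

**LEMMA 3.2.** *Let $T$ be a bounded open interval and $\Omega$ a bounded open box. Let $G(t,a,y)$ be analytic near the closure of $T\times\Omega\times\Omega$, nondecreasing in $t$, symmetric in $(a,y)$, and zero for $a=y$. Let $\Lambda$ be the set of $(t,a,t',a')\in(T\times\Omega)^2$ such that*

$$t<t',\qquad G(t',a',y)\ge G(t,a,y)\ \text{ for all }y\in\Omega,\qquad G(t',a',a)>0.$$

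*Then $Z=\{(t,a)\in T\times\Omega\mid (t,a,t,a)\in\overline\Lambda\}$ is subanalytic and has empty interior.*

PROOF. Subanalyticity follows from (S1). Suppose that $Z$ has interior points, and put

$$d(t,a)=\inf\bigl(\{1\}\cup\{t'-t+|a'-a| \mid (t,a,t',a')\in\Lambda\}\bigr).$$

By (S2), $d$ is continuous on some open box $O\subset Z$. The definition of $Z$ then gives $d=0$ on $O$.

For $(t,a)\in O$ and $0<\varepsilon<1$, select subanalytically $(t',a')$ with $(t,a,t',a')\in\Lambda$ and $t'-t+|a'-a|<\varepsilon$. Apply (S3) and set $\varepsilon=\sigma^N$. After shrinking $O$, the map $a'=a'_\sigma(t,a)$ is analytic in $(t,a,\sigma)$ near $\sigma=0$, and $a'_0(t,a)=a$. Since $t'<t+\sigma$ and $G$ is nondecreasing in $t$,

$$(t,a,t+\sigma,a'_\sigma(t,a))\in\Lambda\qquad\text{for small }\sigma>0.$$

Define

$$X(t,a)=(t+\sigma,a),\qquad Y(t,a)=(t+\sigma,a'_\sigma(t,a)).$$

For two points $P=(t,a)$ and $Q=(t,y)$ with the same time, write $G(P,Q)=G(t,a,y)$. If $P,Q\in O$ and $\sigma>0$ is small, the definition of $\Lambda$ and the symmetry of $G$ give

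$$G(YP,XQ)\ge G(P,Q),\qquad G(XP,YQ)\ge G(P,Q),\qquad G(XP,YP)>0. \tag{3.1}$$

Fix $P\in O$. Since $G(XP,YP)$ is analytic in $\sigma$, it is at least $c\sigma^k$ for some $c>0$, some integer $k$ and all small $\sigma>0$. Now set

$$X_0=X,\quad Y_0=Y,\qquad X_{j+1}=Y_j\circ X_j,\quad Y_{j+1}=X_j\circ Y_j .$$

The words $X_j$ and $Y_j$ have length $2^j$ and differ in every position. For fixed $j$ and small $\sigma$, all intermediate images of $P$ lie in $O$. Applying (3.1) one letter at a time, we obtain

$$G(X_jP,Y_jP)\ge G(XP,YP)\ge c\sigma^k. \tag{3.2}$$

On the other hand, $Y_j-X_j$ is divisible by $\sigma^{j+1}$ near $P$. This is clear for $j=0$. Suppose that $Y_j=X_j+\sigma^{j+1}R$ with $R$ analytic. The map $X_j$ is analytic and is the identity at $\sigma=0$. Hence both $Y_j\circ X_j$ and $X_j\circ Y_j$ equal

$$X_j\circ X_j+\sigma^{j+1}R+O(\sigma^{j+2}),$$

which completes the induction.

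As $G$ vanishes on the diagonal, $G(X_kP,Y_kP)=O(\sigma^{k+1})$. This contradicts (3.2). Q. E. D.

**LEMMA 3.3.** *Let (CP) be subanalytic, and let $(x,p,\mu)$ be an extremal on $(0,1)$ with $\mu^c\ne0$. Then there are an open interval $J$ with $\mu^c(J)>0$ and a function $\hat x$, analytic near $\overline J$, such that $(\hat x,p,\mu)$ is an extremal on $J$.*

PROOF. Let $dv=\mu$ and $\psi=p+vg_x(x,t)$. For a point $z=(t,x,\psi,v)$, put $p(z)=\psi-vg_x(x,t)$. Let $F(z)$ be the set of vectors

$$\Bigl(Ax+w,\ -A^Tp(z)-f_x+v\bigl[g_{xx}(Ax+w)+g_{xt}\bigr]\Bigr),$$

where $w$ runs over the minimizers of $p(z)\cdot w$ on $V(t)$. The map $F$ is locally bounded and convex valued, and its graph is closed and subanalytic. By (2.2) and (2.3), $\zeta=(x,\psi)$ is locally Lipschitz and $\dot\zeta(t)\in F(z(t))$ a.e. Therefore, at a continuity point $t$ of $v$, every limit of difference quotients of $\zeta$ belongs to $F(z(t))$.

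Let $S$ be a minimal carrier of $z$. Passing to a small coordinate ball, we may assume that $S$ is bounded and subanalytic, and that $0<t<1$ on $S$. By Lemma 3.1 (c), the subanalytic set

$$S'=\{z\in S\mid g(x,t)\le0,\ \ (1,e,0)\in T_zS\text{ for some }e\in F(z)\}$$

contains $z(t)$ for $\mu^c$-almost all $t\in E_S$. On $S'$, select such a vector $\xi(z)=(1,e,0)$ subanalytically. Partition $S'$ by (S2) so that $\xi(z)$ and $p(z)$ are analytic on each piece. One piece is a carrier, and by minimality it is open in $S$. We rename it $S$.

The field $\xi$ is now analytic and tangent to $S$. Its integral curves give analytic extremals with zero measure. Shrinking the carrier once more, we may identify $S$ with a box $T\times\Omega$, in analytic coordinates $(t,a)$ which extend past its closure and in which $\xi=\partial_t$.

For points $z=(t,a)$ and $\tilde z=(t,y)$ of $S$, put

$$G(t,a,y)=-(p(z)-p(\tilde z))\cdot(x-\tilde x).$$

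By Lemma 2.2, $G$ satisfies the hypotheses of Lemma 3.2. By Lemmas 3.2 and 3.1 (a), there is $t_*\in E_S$ such that $z(t_*)\notin Z$, $v$ is continuous at $t_*$, and $t_*$ lies in the support of $\mu^c|_{E_S}$.

We can therefore choose $t'<t''$ in $E_S$, arbitrarily close to $t_*$, with $\mu^c((t',t''))>0$. Write $z(t')=(t',a')$ and $z(t'')=(t'',a'')$. If these times are close enough to $t_*$, then $(t',a',t'',a'')\notin\Lambda$.

Apply Lemma 2.2 to $(x,p,\mu)$ and the integral curve $t\mapsto(t,y)$. It gives

$$G(t'',a'',y)\ge G(t',a',y)\qquad\text{for all }y\in\Omega.$$

Since the quadruple is not in $\Lambda$, it follows that $G(t'',a'',a')=0$. Thus the nondecreasing function of Lemma 2.2, formed from $(x,p,\mu)$ and the curve $t\mapsto(t,a')$, vanishes at both ends of $J=(t',t'')$. It is therefore constant on $J$. By the second part of that lemma, the state component $\hat x$ of this curve has the required property. Q. E. D.

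**LEMMA 3.4.** *Let (CP) be subanalytic, and let $(\hat x,p,\mu)$ be an extremal on an open interval $J$, with $\hat x$ analytic and $\mu^c(J)>0$. Then there are extremals $(\hat x,p^\pm,\mu^\pm)$ on $J$, equal to $(\hat x,p,\mu)$ outside a compact subinterval, such that $\mu^+\ne\mu^-$ and $\mu=(\mu^++\mu^-)/2$.*

PROOF. By (S2), we may shrink $J$, keeping $\mu^c(J)>0$, so that $A(t)$, $f_x(\hat x(t),t)$ and $g_x(\hat x(t),t)$ are analytic near $\overline J$. Let $\Psi$ be a fundamental matrix of $\dot x=Ax$. Put

$$c(t)=\Psi(t)^Tg_x(\hat x(t),t),\qquad W=\operatorname{span}\{c(t)\mid t\in J\}.$$

By (2.2), there are an analytic function $p^0$ and a right continuous function $y$ such that

$$p(t)=p^0(t)+\Psi(t)^{-T}y(t),\qquad dy=-c(t)\,d\mu,\qquad y(t)\in W.$$

Let $C$ be the set of $(t,y)\in J\times W$ for which $\hat w(t)=\dot{\hat x}-A\hat x$ minimizes $(p^0(t)+\Psi(t)^{-T}y)\cdot w$ over $V(t)$. It is subanalytic and closed in $J\times W$. By (2.3) and right continuity, $(t,y(t))\in C$ for all $t\in J$.

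We claim that $(t,y(t))$ is interior to $C$, relative to $J\times W$, on a set of positive $\mu^c$-measure. Put $\eta=y+vc$, where $dv=\mu$. Then $\eta$ is locally Lipschitz and $\dot\eta=vc'$. Let $S\subset J\times W\times R$ be a minimal carrier of $(t,\eta(t),v(t))$. By Lemma 3.1 (c), the analytic field

$$D=\partial_t+v\,c'(t)\cdot\partial_\eta$$

is tangent to $S$ at $(t,\eta(t),v(t))$ for $\mu^c$-almost all $t\in E_S$. By part (a) of that lemma, it is tangent to $S$ everywhere. By part (b), so is $\partial_v$. Hence so are the brackets

$$[\partial_v,D]=c'\cdot\partial_\eta,\qquad [D,c^{(j)}\cdot\partial_\eta]=c^{(j+1)}\cdot\partial_\eta\quad(j\ge1).$$

The differential of $\pi(t,\eta,v)=(t,\eta-vc(t))$ sends $D$, $\partial_v$ and $c^{(j)}\cdot\partial_\eta$ to $(1,0)$, $(0,-c)$ and $(0,c^{(j)})$, respectively. By analyticity, $c(t),c'(t),\dots$ span $W$ at every $t$. So $\pi:S\to J\times W$ is a submersion.

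The boundary of $C$ is a countable union of submanifolds of positive codimension, and hence so is its preimage in $S$. The claim now follows from Lemma 3.1 (a).

Choose a continuity point $t_*$ of $v$ in the support of $\mu^c$, with $(t_*,y(t_*))$ interior to $C$. There are $\varepsilon>0$ and a compact interval $K\subset J$ around $t_*$ such that

$$(t,y(t)+e)\in C\qquad\text{for } t\in K,\ e\in W,\ |e|\le\varepsilon .$$

We finish as in Lindenstrauss's proof [6] of Liapounoff's theorem. The measure $\mu^c|_K$ is non-zero and has no atoms, so $L^\infty(\mu^c|_K)$ is infinite dimensional. It therefore contains $\theta\ne0$ with

$$\int_Kc\,\theta\,d\mu^c=0,\qquad|\theta|\le1,\qquad\int_K|c\,\theta|\,d\mu^c\le\varepsilon .$$

Extend $\theta$ by zero, and put

$$\mu^\pm=\mu\pm\theta\mu^c,\qquad p^\pm(t)=p(t)\mp\Psi(t)^{-T}\int_{s\le t}c\,\theta\,d\mu^c .$$

Then $0\le\mu^\pm\le2\mu$, and $p^\pm=p$ outside $K$. Conditions (2.1) and (2.2) hold by construction, and (2.3) holds by the choice of $\varepsilon$. Q. E. D.

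**THEOREM 3.1.** *Let (CP) be subanalytic, and let $(\alpha,\beta,\mu)$ be an extreme point of the set of multipliers of a feasible trajectory $\bar x$. Then $\mu^c=0$.*

PROOF. Suppose that $\mu^c\neq0$. Lemmas 3.3 and 3.4 provide an interval $J$ and extremals $(\hat x,p^\pm,\mu^\pm)$ on it. By Lemma 2.2, the functions $-(p-p^\pm)\cdot(\bar x-\hat x)$ are nondecreasing on $J$. They vanish near both ends of $J$, so they are constant. By the same lemma, $(\bar x,p^\pm,\mu^\pm)$ are extremals on $J$.

Extend them by $(\bar x,p,\mu)$ outside $J$. We obtain two different multipliers $(\alpha,\beta,\mu^\pm)$ whose midpoint is $(\alpha,\beta,\mu)$, a contradiction. Q. E. D.

**THEOREM 3.2.** *Let (CP) be subanalytic and satisfy (A). Then a feasible trajectory is optimal if and only if it has a multiplier whose measure is of the form (1.1).*

PROOF. Sufficiency follows from (2.5). If the trajectory is optimal, its set of multipliers has an extreme point by Lemma 2.1 and the Krein–Milman theorem. Theorem 3.1 applies to this point. Q. E. D.

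## § 4. Lower bounds for polynomial problems.

In this section we show that the summability in (1.1) cannot be improved. We construct problems in which $v$ is forced to be the running minimum of a quasi-periodic function of $s=-\log t$.

Identify the complex plane with $R^2$, so that a dot denotes the real inner product. Fix $\gamma\in(0,1)$ and put $(\nu_1,\nu_2,\nu_3)=(1,2,\gamma)$. For $u=(u_1,u_2)\in[0,1]^2$, let

$$h(u,s)=h_0(u)+\sum_{j=1}^3h_j(u)\cdot e^{i\nu_js}. \tag{4.1}$$

Here $h_0$ is a real polynomial, $h_1,h_2,h_3$ are complex polynomials, and all four vanish at $u=0$. Define

$$\varphi(s)=\inf_{u\in[0,1]^2,\ u_1>0}\frac{h(u,s)}{u_1^2},\qquad m(s)=\operatorname*{ess\,inf}_{(0,s)}\varphi .$$

The state consists of real variables $x_0,x_1,x_2$ and complex variables $z_j,\zeta_j$ for $j=1,2,3$, so that $n=15$. The controls are $u\in[0,1]^2$ and $e_1,e_2,e_3\in[-2,2]^2$. The system, the cost and the constraint are given by

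$$\dot x_0=t^3h_0(u),\quad \dot x_1=x_2+t^3u_1^2,\quad \dot x_2=0,\quad \dot z_j=\zeta_j+h_j(u),\quad \dot\zeta_j=e_j, \tag{4.2}$$

$$f=\frac12\sum_{j=1}^3\bigl|t\zeta_j+(3+i\nu_j)z_j\bigr|^2,\qquad g=x_1. \tag{4.3}$$

Thus $A$ is constant, $U$ is a box, $b$ is polynomial, $f$ is polynomial and convex quadratic in the state, and $g$ is linear.

**LEMMA 4.1.** *Suppose that $\varphi$ is nonnegative, bounded and piecewise continuous, and that $m(s)\to0$ as $s\to\infty$. Put $\bar v(t)=m(-\log t)$ for $0<t<1$, with $\bar v(0)=0$ and $\bar v(1)=m(0+)$. Then there are half-spaces $B_0$, $B_1$ for which the problem (4.2), (4.3) satisfies (A), has an optimal trajectory, and has exactly one multiplier. The measure of this multiplier is $d\bar v$.*

PROOF. Let $\bar x$ be the trajectory

$$x_0=x_1=x_2=0,\qquad z_j=-\tfrac15t^{2-i\nu_j},\qquad\zeta_j=\dot z_j,$$

with controls $u=0$ and $e_j=\ddot z_j$. These are admissible, since $|e_j|\le\sqrt{40}/5<2$. Along $\bar x$ we have $t\zeta_j+(3+i\nu_j)z_j=-t^{2-i\nu_j}$, and so

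$$f_{\zeta_j}=-t^{3-i\nu_j},\qquad f_{z_j}=-(3-i\nu_j)t^{2-i\nu_j}.$$

Hence (2.2), with $\mu=d\bar v$, is satisfied by the function $\bar p$ with components

$$p_0=1,\quad p_1=-\bar v(t),\quad p_2=\int_0^t\bar v,\quad p_{z_j}=t^{3-i\nu_j}=t^3e^{i\nu_js},\quad p_{\zeta_j}=0. \tag{4.4}$$

Put

$$B_0=\{x\mid x_0\ge0\},\qquad B_1=\{x\mid\bar p(1)\cdot(x-\bar x(1))\le0\}.$$

To verify (A), modify $\bar x$ by taking $x_0=\varepsilon$, $x_1=-\varepsilon$ and subtracting $1$ from each $z_j$. The result is a trajectory $x^0$, and

$$\bar p(1)\cdot(x^0(1)-\bar x(1))=\varepsilon+\varepsilon\bar v(1)-3<0$$

for small $\varepsilon>0$.

For an adjoint of the form (4.4), with any $v$ in place of $\bar v$, we have

$$p\cdot b=t^3\bigl(h(u,s)-u_1^2v(t)\bigr).$$

The minimum condition (2.3) along $\bar x$ is therefore equivalent to

$$v(t)\le\varphi(-\log t)\quad\text{a.e.} \tag{4.5}$$

The function $\bar v$ satisfies (4.5), and $-\bar p(0)$ and $\bar p(1)$ are outward normals to $B_0$ and $B_1$. So we have a multiplier, and $\bar x$ is optimal.

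Now take any multiplier of $\bar x$, with adjoint $p$, and put $v(t)=\mu([0,t])$. Since the controls $e_j$ are interior, $p_{\zeta_j}=0$. Equation (2.2) then gives $p_{z_j}=t^{3-i\nu_j}$. The vector $p(1)$ is a multiple of $\bar p(1)$, and their $z_j$-components agree, so $p(1)=\bar p(1)$. In particular $p_0=1$.

The condition at $t=0$ gives $p_1=-v$ and $p_2=\int_0^tv$. Hence $v$ satisfies (4.5), and

$$v(1)=\bar v(1),\qquad\int_0^1v\,dt=\int_0^1\bar v\,dt .$$

Since $v$ is nondecreasing, (4.5) implies $v\le\bar v$ on $(0,1)$. The equality of the integrals and right continuity now give $v=\bar v$. Thus $p=\bar p$. By Lemma 2.1, every optimal trajectory has this same single multiplier. Q. E. D.

**THEOREM 4.1.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$. There is a solvable problem of the form (4.2), (4.3), satisfying (A), whose only multiplier has an absolutely continuous measure $\mu=\rho\,dt$ with*

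$$\limsup_{t\to0}\frac{\mu([0,t])}{\omega(t)}=\infty .$$

*Consequently, for every Borel function $\Phi\ge0$ with $\Phi(r)/r\to\infty$ as $r\to\infty$, there is such a problem with $\int_0^1\Phi(\rho)\,dt=\infty$.*

PROOF. Take $h=u_1^2(2+\cos s+\cos\gamma s)$, so that $\varphi=2+\cos s+\cos\gamma s$. Its running minimum $m_\gamma(s)$ is Lipschitz in $s$ and continuous in $\gamma$.

If $\gamma$ is irrational, the numbers $(2k+1)\pi\gamma$ are dense modulo $2\pi$, so $m_\gamma(s)\to0$ and Lemma 4.1 applies. The function $\bar v$ is then monotone, continuous on $[0,1]$, and locally Lipschitz on $(0,1]$. It is therefore absolutely continuous.

For each integer $N\ge1$, the set

$$O_N=\{\gamma\in(0,1)\mid m_\gamma(s)>N\omega(e^{-s})\text{ for some }s>0\}$$

is open. Let $\gamma=l/q$ with $l$ even and $q$ odd. Then $\varphi$ is periodic. It has no zero, because $s$ and $\gamma s$ cannot both be odd multiples of $\pi$. Hence $\inf\varphi>0$ and $\gamma\in O_N$. These fractions are dense, so by Baire's theorem $\bigcap_NO_N$ contains an irrational $\gamma$. For this $\gamma$, the ratio $\bar v(t)/\omega(t)$ is unbounded, and it is bounded away from $t=0$. This proves the first assertion.

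For the second, choose

$$\omega(t)=\sqrt t+\sup_{r\ge1/\sqrt t}\frac r{1+\Phi(r)} .$$

Splitting the integral of $\rho$ at the level $1/\sqrt t$ gives

$$\mu([0,t])\le\omega(t)\Bigl(2+\int_0^1\Phi(\rho)\,dt\Bigr).$$

So the last integral is infinite. Q. E. D.

**THEOREM 4.2.** *Let $\chi\ge0$ be continuous on $[0,\infty)$, with $\chi(0)=0$ and $\chi(r)/r\to\infty$ as $r\to0$. There is a solvable problem of the form (4.2), (4.3), satisfying (A), whose only multiplier has the measure*

$$\mu=\sum_{k\ge1}a_k\,\delta_{e^{-2\pi k}},\qquad\text{with}\qquad\sum_{k\ge1}\chi(a_k)=\infty .$$

PROOF. Take

$$h=u_1^2\varphi_0(s)+4(u_1-u_2\sin s)^2,\qquad\varphi_0(s)=1+\cos\gamma s+2(\sin s+1-\cos s).$$

This is of the form (4.1). If $\sin s>0$, the choice $u=(\sin s,1)$ gives $\varphi=\varphi_0$. If $\sin s\le0$, then $\varphi=\varphi_0+4\ge2$.

Put $c_k=1+\cos2\pi k\gamma$, so that $c_0=2$. For $0\le r\le\pi$ we have $\sin r+1-\cos r\ge2r/\pi$. Hence

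$$\varphi(2\pi k+r)\ge c_k-\gamma r+4r/\pi\ge c_k\qquad(0<r<\pi),$$

and the left side tends to $c_k$ as $r\downarrow0$. It follows that

$$m(s)=m_k:=\min_{0\le j\le k}c_j\qquad\text{for }2\pi k<s\le2\pi(k+1).$$

For irrational $\gamma$ we have $m_k\to0$. Lemma 4.1 then gives a measure of the stated form, with $a_k=m_{k-1}-m_k$.

Each $a_k$ is continuous in $\gamma$, so $L(\gamma)=\sum_k\chi(a_k)$ is lower semicontinuous. Fix a fraction $l/q\in(0,1)$ with $q$ odd, and let $\gamma=l/q+\varepsilon$ be irrational. For $k\ge q$ we have $m_{k-1}\le c_{k-q}$ and $|c_k-c_{k-q}|\le2\pi q|\varepsilon|$. Therefore

$$a_k\le2\pi q|\varepsilon|\quad(k\ge q),\qquad\sum_{k\ge q}a_k=m_{q-1}.$$

As $\varepsilon\to0$, the number $m_{q-1}$ tends to $\min_j(1+\cos(2\pi jl/q))$, which is positive because $q$ is odd. Consequently

$$L(\gamma)\ \ge\ m_{q-1}\inf_{0<r\le2\pi q|\varepsilon|}\frac{\chi(r)}r\ \longrightarrow\ \infty .$$

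Thus each set $\{L>N\}$ is open and dense in $(0,1)$. Baire's theorem gives an irrational $\gamma$ with $L(\gamma)=\infty$. Q. E. D.

**REMARK 1:** In Theorem 3.2, "subanalytic" cannot be replaced by "$C^\infty$". We claim no novelty for this observation. Let $\bar v$ be the Cantor function, and let $a\ge0$ be a $C^\infty$ function vanishing exactly on the Cantor set. Then $a$ is flat on that set, so $a\bar v$ is also $C^\infty$. In (4.2), take $h_j=0$ and replace the first two equations by

$$\dot x_0=a(t)\bar v(t)u_1^2,\qquad\dot x_1=x_2+a(t)u_1^2 .$$

Condition (4.5) becomes $v\le\bar v$ a.e. The proof of Lemma 4.1 then shows that the only multiplier has the Cantor measure.

**REMARK 2:** Lemma 3.1 (b) uses the fact that $v$ is scalar, as it is in [14]. We make no assertion about problems with several simultaneously active phase constraints.

## References

[1] F. BOAROTTO and M. SIGALOTTI, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 36 (2019), 327–346.

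[2] J. F. BONNANS and A. HERMANT, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26 (2009), 561–598.

[3] L. VAN DEN DRIES and C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), 497–540.

[4] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), 321–338.

[5] R. F. HARTL, S. P. SETHI and R. G. VICKSON, *A survey of the maximum principles for optimal control problems with state constraints*, SIAM Review, 37 (1995), 181–218.

[6] J. LINDENSTRAUSS, *A short proof of Liapounoff's convexity theorem*, J. Math. Mech., 15 (1966), 971–972.

[7] B. H. NEUMANN and T. TAYLOR, *Subsemigroups of nilpotent groups*, Proc. Roy. Soc. London Ser. A, 274 (1963), 1–4.

[8] W. PAWŁUCKI, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), 555–560.

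[9] M. C. PULLAN, *A duality theory for separated continuous linear programs*, SIAM J. Control Optim., 34 (1996), 931–965.

[10] H. ROBBINS, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), 85–99.

[11] R. T. ROCKAFELLAR, *Generalized Hamiltonian equations for convex problems of Lagrange*, Pacific J. Math., 33 (1970), 411–427.

[12] S. SAKS, *Theory of the Integral*, 2nd ed., Warszawa–Lwów, 1937.

[13] H. J. SUSSMANN, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana, 2 (1986), 307–317.

[14] S. TAGAWA, *Nonlinear programming in Banach spaces with applications to optimal control problems*, Bull. Math. Statist., 17 (1976), 49–61.
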